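# How much does randomization help in the representation-learning game?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the representation-learning game, a learner reduces the dimension of a feature vector, and an adversary then picks a prediction task from a known class. Under the mean squared error, randomizing the representation is worth at most a factor of two in dimension and regret. We show that under the cross-entropy loss there is no such limit. A single random linear feature can have regret $\epsilon$ on every task, while every deterministic linear representation with up to $c_\epsilon d$ features does essentially no better than ignoring the data.

We then classify all generalized linear losses by the deterministic dimension needed to match a randomized representation of dimension $r$. If the curvature of the loss is bounded above and below, this dimension is linear in $r$. Otherwise, it is quadratic in $r$, up to a logarithm of the accuracy, when the curvature is a doubling measure, and it is unbounded when it is not. Finally, when the regret is measured by a norm, $30r^2$ dimensions always suffice, and the order $r^2$ is optimal.

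## 1 Introduction

A representation of a feature vector $\boldsymbol x\in\mathbb R^d$ is often fixed before anyone knows what will be predicted from it. Uzan and Weinberger [1] modeled this situation as a game. The learner commits to an $r$-dimensional representation, an adversary selects a task from a class $\mathcal F$, and the learner pays the increase in prediction loss caused by the representation. A distinctive proposal of [1] is to draw the representation at random. For linear tasks under the mean squared error (MSE), they solved the game exactly and found that mixed strategies improve on pure ones. For other losses, and for cross-entropy in particular, they gave an algorithm and numerical evidence.

Under the MSE, however, the improvement is small. A deterministic representation of dimension $2r$ achieves at most twice the regret of any randomized representation of dimension $r$. This leaves a basic question about the game. Can randomization always be replaced by a few more features, or can it accomplish something that no deterministic representation of comparable size can? We show that the answer depends on the loss, and we identify the property of the loss that decides it.

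**Theoretical contribution.** We prove three results.

1. In the linear cross-entropy setting of [1], with $\mathcal F$ the Euclidean unit ball, one random feature can be nearly perfect while $\Omega(d)$ deterministic features are nearly useless (Theorem 2).
2. Generalized linear losses fall into exactly three classes, in which the price of determinism is linear, quadratic, or unbounded (Theorem 4). Gaussian regression is in the first class. Logistic and Poisson regression are in the third.
3. In every finite-dimensional normed space, the Kolmogorov width of order $30r^2$ of any bounded set is at most $10$ times its randomized width of order $r$. The order $r^2$ cannot be improved (Theorem 8).

None of the upper bounds depends on $d$ or on the number of tasks.

**Algorithmic contribution.** Whenever a generalized linear loss admits derandomization, it suffices to concatenate $O(r\log(2/\delta))$ independent draws of the randomized representation, where $\delta$ is the relative accuracy (Proposition 6). The resulting representation serves all tasks at once. The procedure only needs samples from the mixture, so it can be applied to the output of the algorithm of [1].

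**Related work.** Appendix A discusses probabilistic dimension complexity [2, 3], deterministic universal features [5], min-max PCA [7, 8], and widths [10, 11]. It also credits the tools that our proofs borrow.

## 2 Problem formulation

Notation is collected in Appendix B. As in the linear settings of [1], a task is a vector $f$ in a nonempty bounded set $\mathcal F\subset\mathbb R^d$. A representation is $\boldsymbol z=R^\top\boldsymbol x$ with $R\in\mathbb R^{d\times r}$, and a predictor outputs $q^\top\boldsymbol z=g^\top\boldsymbol x$, where $g=Rq$. A representation thus matters only through the subspace $L=\operatorname{range}(R)$.

Let $\Delta(f,g)\ge0$ be the excess expected loss of $g$ on the task $f$. In all our settings, $\Delta$ is finite, continuous, convex in $g$, and zero at $g=f$. The regret of $L$ on $f$ is
$$\Delta(f,L):=\inf_{g\in L}\Delta(f,g).$$
The minimax regrets in pure and in mixed strategies are
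$$\mathsf{pure}_N:=\inf_{\dim M\le N}\ \sup_{f\in\mathcal F}\Delta(f,M),\qquad \mathsf{mix}_r:=\inf_{\boldsymbol L}\ \sup_{f\in\mathcal F}\mathbb E\,\Delta(f,\boldsymbol L),$$
where $\boldsymbol L$ ranges over random subspaces of dimension at most $r$. We measure the scale of an instance by
$$\mathsf{rad}:=\inf_{g\in\mathbb R^d}\ \sup_{f\in\mathcal F}\Delta(f,g).$$
This is the regret of the best fixed predictor, which is never told the task. For $r\ge1$ we have $\mathsf{mix}_r\le\mathsf{pure}_r\le\mathsf{rad}$.

For a given loss, the *price of determinism* $N(r,C,\delta)$ is the least $N$ such that
$$\mathsf{pure}_N\le C\cdot\mathsf{mix}_r+\delta\cdot\mathsf{rad}$$
for every $d$, every feature distribution $P_{\boldsymbol x}$, and every $\mathcal F$. It is $\infty$ if there is no such $N$. The requirement is trivial for $\delta=1$.

## 3 The linear setting under cross-entropy loss

We begin with the setting that [1] studied numerically.

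**Definition 1 (The linear cross-entropy setting).** Let $\sigma(t):=1/(1+e^{-t})$. The features satisfy $\mathbb E\boldsymbol x=0$, the label satisfies $\mathbb P[\boldsymbol y=1\mid\boldsymbol x]=\sigma(f^\top\boldsymbol x)$, and
$$\Delta(f,g)=\mathbb E\,D_{\rm KL}\big(\sigma(f^\top\boldsymbol x)\,\|\,\sigma(g^\top\boldsymbol x)\big).$$

Ignoring the features and predicting $1/2$ gives regret at most $\log2$ on every task.

**Theorem 2.** *Let $\epsilon\in(0,1/2)$, and let $\mathcal F$ be the Euclidean unit ball of $\mathbb R^d$. There is a symmetric distribution $P_{\boldsymbol x}$ on at most $2d+2$ points such that, in the linear cross-entropy setting,*
$$\mathsf{mix}_1\le\epsilon,\qquad\text{and}\qquad \mathsf{pure}_N\ge\log2-\epsilon\quad\text{whenever}\quad N+1\le\frac{\epsilon\,d}{192\log^2(6/\epsilon)}.$$

The proof is in Appendix D, and its idea is as follows. In suitable coordinates, the prediction of $g$ on a typical feature vector is proportional to the average $\bar g$ of its coordinates. For each $i$ there is also a rare, long feature vector, which heavily penalizes a coordinate $g_i$ of the wrong sign. On these rare vectors, it costs little to predict zero or to be overconfident with the correct sign. One random coordinate is therefore a good representation of any task whose coordinates mostly share a sign.

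On a fixed $N$-dimensional subspace, Carathéodory's theorem expresses $\bar g$ as a convex combination of $N+1$ coordinates. The adversary makes exactly those coordinates of the task negative. A predictor in the subspace then cannot make $\bar g$ appreciably positive without a large penalty.

We add two comments.

1. *Size of the mixture.* Concatenating the rules of a mixture is at least as good as mixing them. On this instance, any mixture of $r$-dimensional rules with regret below $\log2-\epsilon$ must therefore contain $\Omega_\epsilon(d/r)$ rules.
2. *Scope.* The lower bound concerns linear representations, as in [1], and it uses feature vectors of very different lengths. We make no such claim for arbitrary nonlinear encoders.

## 4 The generalized linear setting

We next determine which losses behave like the MSE and which behave like cross-entropy.

**Definition 3 (The generalized linear setting).** Let $\psi\in C^2(\mathbb R)$ have *curvature* $w:=\psi''>0$. The features have bounded support, and the response satisfies $\mathbb E[\boldsymbol y\mid\boldsymbol x]=\psi'(f^\top\boldsymbol x)$. The loss of a prediction $t$ is $\psi(t)-yt$. Thus $\Delta(f,g)=\mathbb E\,D(f^\top\boldsymbol x,g^\top\boldsymbol x)$, where
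$$D(s,t):=\psi(t)-\psi(s)-\psi'(s)(t-s)=\int_{[s,t]}|t-u|\,w(u)\,du. \tag{1}$$

This covers the log-loss of every one-parameter natural exponential family with parameter space $\mathbb R$. Let
$$\kappa:=\frac{\sup w}{\inf w}\in[1,\infty],\qquad \mu(I):=\int_Iw.$$
The curvature is *doubling* if there is $\Gamma<\infty$ such that $\mu(2I)\le\Gamma\mu(I)$ for every bounded interval $I$. Here $2I$ is the concentric interval of twice the length. Since $\kappa<\infty$ implies doubling, exactly one case of the next theorem applies to each $\psi$.

**Theorem 4.** *Consider the generalized linear setting.*

**(i) Linear price.** *If $\kappa<\infty$, then $N(r,2\kappa,0)\le2r$.*

**(ii) Quadratic price.** *If $\kappa=\infty$ and the curvature is doubling, then there is $C_\psi$ such that*
$$N(r,C_\psi,\delta)\le C_\psi\,r^2\log(2/\delta)\qquad\text{for all } r\ge1,\ \delta\in(0,1].$$
*Conversely, for every $C\ge1$ there is $c>0$ such that, for every sufficiently large $r$,*
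$$N(r,C,\delta)\ge c\,r^2\qquad\text{for some }\delta=\delta(r,C,\psi)>0.$$
*For $w(t)=1+t^2$, one may take $\delta=r^{-7}$.*

**(iii) Unbounded price.** *If the curvature is not doubling, then for all $N\ge1$ and $\epsilon>0$ there is an instance with $\mathsf{rad}>0$ and*
$$\mathsf{mix}_2\le\epsilon\cdot\mathsf{rad},\qquad\mathsf{pure}_N\ge(1-\epsilon)\cdot\mathsf{rad}.$$
*Hence $N(r,C,\delta)=\infty$ for all $r\ge2$, all $C$, and all $\delta<1$.*

The proof is in Appendix F. Part (i) is a standard spectral rounding, included to complete the classification. The upper bound in part (ii) follows from Section 5. For the lower bound, each task uses a component of dimension $O(r)$ to control the curvature that it sees at $\Theta(r^2)$ coordinates. It can thereby forbid every coordinate outside one half of one row of a matrix. A few random columns serve every such task with high probability, whereas a fixed subspace must spend $\Omega(r)$ dimensions on each row. For part (iii), we zoom in on an interval where doubling fails. There the loss resembles a hinge, and the mechanism of Theorem 2 applies.

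We again add two comments.

1. *Tightness.* For $w(t)=1+t^2$ and $\delta=r^{-7}$, the two bounds in (ii) differ by a factor $O(\log r)$. For other curvatures, our lower bound may need a much smaller $\delta$.
2. *The additive term.* It cannot be removed from (ii) in general. For the doubling curvature $w(t)=(1+t^2)^{-1/4}$ and any $C$, we have $N(r,C,0)=\infty$ for all large $r$ (Appendix F.3).

**Example 5.** The MSE has constant curvature, so its price is linear. The curvatures $w(t)=(1+t^2)^a$ with $a>-1/2$ and $a\ne0$ have quadratic price.

If the mean response $\psi'$ is bounded on one side, then $\mu$ is finite on a half-line, say $[0,\infty)$. Then $\mu([T,3T])\to0$ as $T\to\infty$, while $\mu([0,4T])$ stays bounded away from zero, so doubling fails. Logistic, binomial and Poisson regression therefore all have unbounded price.

## 5 Derandomization for general classes and loss functions

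The upper bound in Theorem 4(ii) uses only one property of the loss, the quasi-triangle inequality
$$\Delta(f,g)\le K\,[\Delta(f,h)+\Delta(g,h)]\qquad\text{for all } f,g,h, \tag{2}$$
with a constant $K\ge1$.

**Proposition 6.** *Assume (2), and let $\boldsymbol L$ be a random subspace of dimension at most $r$. Let $\tau>0$ and $\delta\in(0,1]$ satisfy $\sup_{f\in\mathcal F}\mathbb E\,\Delta(f,\boldsymbol L)\le\tau$ and $\delta\cdot\mathsf{rad}\le\tau$. Draw*
$$m\ge r\log_2(8K^3/\delta)+2$$
*independent copies of $\boldsymbol L$. Then, with probability at least $1/2$,*
$$\sup_{f\in\mathcal F}\Delta(f,\boldsymbol L_1+\dots+\boldsymbol L_m)\le10K^4\tau.$$

No assumption is made on the complexity of $\mathcal F$. The proof in Appendix E shows that the mere existence of $\boldsymbol L$ forces $\mathcal F$ to have a small cover. When the regret is a norm, the dependence on $\delta$ can be eliminated, and we obtain the exact order.

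**Definition 7 (The normed setting).** Here $\Delta(f,g)=\|f-g\|$ for a seminorm $\|\cdot\|$ on $\mathbb R^d$.

In this setting, $\mathsf{pure}_N$ is the Kolmogorov $N$-width of $\mathcal F$, and $\mathsf{mix}_r$ is its randomized counterpart.

**Theorem 8.**

**(i)** *Every instance of the normed setting satisfies $\mathsf{pure}_{30r^2}\le10\cdot\mathsf{mix}_r$ for all $r\ge1$.*

**(ii)** *For every $\epsilon\in(0,1/2)$ there is $c>0$ with the following property. For every sufficiently large $r$, there are a finite-dimensional normed space and a class $\mathcal F$ of unit vectors such that*
$$\mathsf{mix}_r\le\epsilon,\qquad\mathsf{pure}_{\lfloor cr^2\rfloor}\ge1-\epsilon.$$

For example, consider noiseless linear responses under the loss $|y-t|^p$ with $p\ge1$. Part (i) and Jensen's inequality give $\mathsf{pure}_{30r^2}\le10^p\,\mathsf{mix}_r$, for every class of tasks.

The proof is in Appendix G. For (i), a greedy step first brings the error down to $4^r$ times the randomized width. A multiscale sampling step then repeatedly replaces this ratio $\rho$ by $\rho^{3/4}$, and the total cost of these steps is $O(r^2)$ dimensions. For (ii), we plant exponentially many nearly orthogonal subspaces, each with its own set of useful representations. For any fixed subspace, we then construct a dual certificate that separates it from one task.

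## 6 Conclusion

The value of randomizing a representation is governed by the loss. It is a constant factor for the MSE, at most quadratic for norms and for doubling curvature, and unbounded for every other generalized linear loss. In particular, for cross-entropy, the mixed strategies proposed in [1] cannot be replaced by any number of deterministic linear features that is independent of $d$.

Three questions remain open. (1) How large is the gap for cross-entropy when the deterministic encoder may be nonlinear? (2) What is the optimal exponent for the absolute loss? Theorem 8(i) bounds it by $2$, but the norm in Theorem 8(ii) is specially constructed. (3) Can a near-optimal mixed strategy for cross-entropy be computed efficiently?

---

Appendices A–C contain related work, notation and tools. Appendices D–G prove Theorem 2, Proposition 6, Theorem 4 and Theorem 8, in that order.

## A Additional related work

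**Probabilistic dimension complexity.** Kamath, Montasser and Srebro [2] introduced approximate, randomized versions of the dimension of a hypothesis class. Their separations are from *exact* deterministic representations, so they combine the effects of approximation and of randomness.

Chornomaz, Moran and Waknine [3] proved an unbounded separation between randomized and deterministic representations of halfspaces with margin, by a Borsuk–Ulam argument; see also [4]. This is the closest precedent for Theorem 2. It allows nonlinear encoders, but it concerns a partial concept class whose input distribution is chosen after the representation. In Theorem 2, there is one known feature distribution, all tasks are defined everywhere, and the loss is convex.

**Deterministic universal representations.** Hu et al. [5] study encoders into bit strings with unrestricted decoders. They show that deterministic encoders attain the same worst-case length, in terms of the dual VC dimension, as public-coin encoders. Our results show that linear representations and predictors behave differently. Tang et al. [6] study libraries of encoders, from which one is chosen after the task is revealed.

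**Subspace approximation and widths.** For the squared loss, passing from a mixed to a pure strategy amounts to rounding a semidefinite relaxation. Such roundings are studied in [7, 8], with losses that depend on the number of points or groups. Song, Woodruff and Zhong [9] identified an approximate triangle inequality as a key condition in a different problem, column subset selection.

Average Kolmogorov widths are studied in [10]. Krieg, Novak and Ullrich [11] compare various widths, as well as randomized and deterministic algorithms. Their comparisons keep the order of the dimension and lose a power of it in the error, whereas Theorem 8 keeps the order of the error. We are not aware of earlier versions of Theorems 2, 4(ii)–(iii) or 8.

**Borrowed tools.** Sampling from a mixture and taking a union bound is Newman's argument [12]. Our packing lemma is the homothety argument of Danzer and Grünbaum [13]. The link between doubling curvature and quasi-metrics is known in the theory of the Monge–Ampère equation [14]. The sensitivity of convex classification losses to confidently misclassified points was exploited by Long and Servedio [15]. We also use vertex rounding as in Beck and Fiala [16], a block form of Lewis's change of density [17], and a Gaussian selection argument in the style of Gluskin [18].

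## B Notation conventions

We write $[n]:=\{1,\dots,n\}$. The vector $e_j$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_J$ is the indicator vector of $J$. For $g\in\mathbb R^d$, we write $\bar g:=\frac1d\sum_ig_i$. The interval $[s,t]$ has endpoints $s$ and $t$ in either order. Matrices carry the Frobenius inner product, and $\log$ is the natural logarithm.

The regret is a countable infimum of continuous functions of $R$, so it is measurable. By (1), $D(s,t)>0$ for $t\ne s$, and $D(s,t)$ increases as $t$ moves away from $s$.

## C Useful mathematical results

**Lemma 9.**

**(a)** *For every subspace $M\subset\mathbb R^d$, there is a probability vector $\lambda$ with at most $\dim M+1$ nonzero entries such that $\lambda^\top g=\bar g$ for all $g\in M$.*

**(b)** *If $0\preceq A\preceq I$, there is a subspace $W\subset\operatorname{range}(A)$ with $\dim W\le2\operatorname{Tr}A$ such that $\operatorname{dist}_2(u,W)^2\le2u^\top(I-A)u$ for all $u$.*

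*Proof.* For (a), apply Carathéodory's theorem in the dual space of $M$ to the average of the $d$ coordinate functionals. For (b), let $W$ be spanned by the eigenvectors of $A$ with eigenvalue larger than $1/2$. ∎

**Theorem 10 (Gaussian correlation inequality, Royen [19]).** *If $\boldsymbol g$ is a standard Gaussian vector and $A_1,\dots,A_m$ are closed, convex, origin-symmetric sets, then $\mathbb P[\boldsymbol g\in\bigcap_jA_j]\ge\prod_j\mathbb P[\boldsymbol g\in A_j]$.*

**Lemma 11.** *Let $\beta:=1/400$. Given at most $3n$ positive semidefinite quadratic forms $Q_j$ on $\mathbb R^n$, there is a vector $g$ such that $Q_j(g)\le2\operatorname{Tr}Q_j$ for all $j$, and $|g_i|\ge\beta$ for at least $n/2$ indices $i$.*

*Proof.* Take $\boldsymbol g$ standard Gaussian. By Markov's inequality and Theorem 10, the first condition holds with probability at least $8^{-n}$. Since $\mathbb P[|\boldsymbol g_i|<\beta]\le\beta$, the second fails with probability at most $2^n\beta^{n/2}=10^{-n}$. ∎

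## D The linear cross-entropy setting: proofs

*Proof of Theorem 2.* Set
$$p:=\epsilon/3,\qquad B:=8\log(2/p),\qquad\eta:=2p/B^2<1/2,\qquad\Lambda:=4Bd/p^2.$$
We work with the ellipsoid
$$\mathcal F:=\Big\{f:\ \bar f^{\,2}+\frac1{\eta d}\sum_i(f_i-\bar f)^2\le1\Big\}.$$
It is the image of the unit ball under a positive definite matrix $A$. Replacing $f$ by $A^{-1}f$ and $\boldsymbol x$ by $A\boldsymbol x$ turns it into the unit ball and preserves both minimax regrets.

Let $\boldsymbol x$ equal $B\mathbf 1/d$ with probability $1-p$, and $\Lambda e_i$ with probability $p/d$ for each $i$. Then multiply it by an independent uniform sign. The divergence here is (1) with $\psi(t)=\log(1+e^t)$. Explicitly,
$$D(s,t)=\sigma(s)\log(1+e^{-t})+\sigma(-s)\log(1+e^t)-\mathsf H(s),$$
where $\mathsf H(s)\in[0,\log2]$ is the binary entropy of $\sigma(s)$. Since $D(-s,-t)=D(s,t)$,
$$\Delta(f,g)=(1-p)\,D(B\bar f,B\bar g)+\frac pd\sum_iD(\Lambda f_i,\Lambda g_i).$$

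We use four estimates.

- (a) $D(s,0)\le\min\{\log2,\ s^2/8\}$, since $D(s,0)=\log2-\mathsf H(s)$ and $\psi''\le1/4$.
- (b) For $s,t\ge0$, we have $D(s,t)\le\log(1+e^{-t})+\sigma(-s)t\le\log2+te^{-s}$.
- (c) For $s\le0\le t$, we have $D(s,t)\ge t/2-\log2$.
- (d) For $s\ge B/4$ and $t\le p$, we have $D(s,t)\ge D(s,p)\ge D(s,0)-p\ge\log2-2p$. This uses $|\partial_tD|\le1$ and $\mathsf H(s)\le(1+s)e^{-s}\le2e^{-s/2}\le p$.

*The mixed strategy.* Let $\boldsymbol L=\mathbb Re_{\boldsymbol j}$, with $\boldsymbol j$ uniform on $[d]$. Fix $f\in\mathcal F$. By symmetry we may assume $a:=\bar f\ge0$. If $a=0$, then $g=0$ costs at most $p$, so assume $a>0$.

If $f_j\ge a/2$, take $g=da\,e_j$. Then $\bar g=\bar f$, so (a) and (b) give
$$\Delta(f,g)\le p\log2+p\,\Lambda a\,e^{-\Lambda a/2}\le2p.$$
Otherwise take $g=0$, which costs at most $p+B^2a^2/8$. By Chebyshev's inequality, this second case has probability at most $4\eta/a^2$. Hence
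$$\mathbb E\,\Delta(f,\boldsymbol L)\le2p+\eta B^2/2=\epsilon.$$

*Pure strategies.* The assumption on $N$ reads $N+1\le\eta d/2$. Let $\dim M\le N$, take $\lambda$ from Lemma 9(a), and let $J$ be its support. Set
$$f:=\tfrac12\mathbf 1-\mathbf 1_J.$$
Then $\bar f\in[1/4,1/2]$ and $\frac1d\sum_i(f_i-\bar f)^2\le|J|/d\le\eta/2$. Thus $f\in\mathcal F$.

Let $g\in M$. If $B\bar g\le p$, then (d) gives
$$\Delta(f,g)\ge(1-p)(\log2-2p)\ge\log2-\epsilon.$$
If $B\bar g>p$, then $\lambda^\top g>p/B$, so some $i\in J$ has $\Lambda g_i>4d/p$. Since $f_i<0$, estimate (c) gives
$$\Delta(f,g)\ge\frac pd\Big(\frac{2d}p-\log2\Big)\ge1.\qquad∎$$

## E Derandomization: proofs

Assume (2), and let $\Delta^*(f,g):=\max\{\Delta(f,g),\Delta(g,f)\}$. Taking $h=f$ in (2) shows that $\Delta(f,g)\le K\Delta(g,f)$. Consequently,
$$\Delta^*(f,g)\le K\Delta(f,g),\qquad\Delta^*(f,g)\le K[\Delta^*(f,h)+\Delta^*(h,g)]. \tag{3}$$

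**Lemma 12.** *Let $0<t\le T$. Suppose that $g_1,\dots,g_n$ lie in a subspace of dimension at most $r$, and that $2Kt<\Delta^*(g_a,g_b)\le T$ for all $a\ne b$. Then $n\le(T/t)^r$.*

*Proof.* Let $G$ be the convex hull of the points, and let $G_a:=g_a+\frac tT(G-g_a)\subset G$. By convexity, $\Delta(g_a,\cdot)\le T$ on $G$, and so $\Delta(g_a,\cdot)\le t$ on $G_a$. By (2), the sets $G_a$ are therefore pairwise disjoint. Comparing volumes in the affine hull of $G$ gives the bound. ∎

*Proof of Proposition 6.* By (2), any two tasks satisfy $\Delta^*(f,f')\le2K\,\mathsf{rad}\le2K\tau/\delta$.

Suppose that $f_1,\dots,f_n\in\mathcal F$ satisfy $\Delta^*(f_a,f_b)>8K^3\tau$ for all $a\ne b$. Some realization $L$ of $\boldsymbol L$ has $\sum_a\Delta(f_a,L)\le n\tau$, so $\Delta(f_a,L)\le2\tau$ for at least $n/2$ indices. For each of these, choose $g_a\in L$ with $\Delta(f_a,g_a)\le3\tau$. Then $\Delta^*(f_a,g_a)\le3K\tau$, and two applications of (3) give
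$$\Delta^*(f_a,f_b)\le K^2[6K\tau+\Delta^*(g_a,g_b)],\qquad\Delta^*(g_a,g_b)\le K^2[6K\tau+\Delta^*(f_a,f_b)].$$
Thus $2K\tau<\Delta^*(g_a,g_b)\le8K^3\tau/\delta$, and Lemma 12 yields
$$n\le2(8K^3/\delta)^r.$$

Now take the family $f_1,\dots,f_n$ to be maximal, and let $M:=\boldsymbol L_1+\dots+\boldsymbol L_m$. By Markov's inequality and independence, $\mathbb P[\Delta(f_a,M)>2\tau]\le2^{-m}$ for each $a$. Since $n2^{-m}\le1/2$, with probability at least $1/2$ all these regrets are at most $2\tau$.

By maximality, each $f\in\mathcal F$ has $\Delta^*(f,f_a)\le8K^3\tau$ for some $a$. For $g\in M$,
$$\Delta(f,g)\le K[\Delta(f,f_a)+\Delta(g,f_a)]\le8K^4\tau+K^2\Delta(f_a,g).$$
Taking the infimum over $g\in M$ completes the proof. ∎

## F The generalized linear setting: proofs

### F.1 Proof of Theorem 4(i)

Let $\Sigma:=\mathbb E[\boldsymbol x\boldsymbol x^\top]$. By (1),
$$\tfrac12(\inf w)\,\|\Sigma^{1/2}(f-g)\|_2^2\le\Delta(f,g)\le\tfrac12(\sup w)\,\|\Sigma^{1/2}(f-g)\|_2^2.$$
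Given $\boldsymbol L$, let $A$ be the expectation of the orthogonal projection onto $\Sigma^{1/2}\boldsymbol L$. Then $\operatorname{Tr}A\le r$, and
$$u^\top(I-A)u=\mathbb E\operatorname{dist}_2(u,\Sigma^{1/2}\boldsymbol L)^2.$$
The subspace $W$ of Lemma 9(b) lies in the range of $\Sigma^{1/2}$, so $W=\Sigma^{1/2}M$ for some $M$ with $\dim M\le2r$. Taking $u=\Sigma^{1/2}f$ gives $\Delta(f,M)\le2\kappa\,\mathbb E\,\Delta(f,\boldsymbol L)$ for every $f$. ∎

### F.2 Proof of the upper bound in Theorem 4(ii)

Let $\varrho(s,t):=|t-s|\,\mu([s,t])$, which is symmetric. Let $I$ be the half of $[s,t]$ that is adjacent to $s$. Then $[s,t]\subset4I$, so (1) gives
$$\varrho(s,t)/(2\Gamma^2)\le D(s,t)\le\varrho(s,t).$$

Suppose that $|u-s|\ge|u-t|$. Then $|t-s|\le2|u-s|$ and $[s,t]\subset4[s,u]$, so $\varrho(s,t)\le2\Gamma^2\varrho(s,u)$. In the opposite case, the same holds with $\varrho(t,u)$ on the right. Therefore
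$$D(s,t)\le4\Gamma^4[D(s,u)+D(t,u)].$$
Taking expectations gives (2) with $K=4\Gamma^4$.

Apply Proposition 6 with accuracy $\delta':=\delta/(10K^4)$, and let $\tau$ decrease to $\max\{\mathsf{mix}_r,\ \delta'\mathsf{rad}\}$. This gives
$$\mathsf{pure}_N\le10K^4\,\mathsf{mix}_r+\delta\cdot\mathsf{rad}\qquad\text{for}\quad N=r\lceil r\log_2(80K^7/\delta)+2\rceil.\qquad∎$$

### F.3 Proof of the lower bound in Theorem 4(ii)

Let $1\le k\le m$, with $m$ divisible by $8$. We call the elements of $[k]\times[m]$ *cells*. Tasks are indexed by pairs $v=(i,J)$, where $i\in[k]$, $J\subset[m]$ and $|J|=m/2$. The cells $(i,j)$ with $j\notin J$ are *free* for $v$. All other cells are *forbidden* for $v$, and we denote their set by $Z_v$.

**Lemma 13.** *If a subspace $M\subset\mathbb R^{k\times m}$ has dimension at most $km/8$, then there is $v$ such that*
$$\Big|\sum_cU_c\Big|\le3m\Big(\sum_{c\in Z_v}U_c^2\Big)^{1/2}\qquad\text{for all }U\in M.$$

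*Proof.* Let $P_i$ be the $m\times m$ principal block, indexed by the cells of row $i$, of the orthogonal projection onto $M$. Choose $i$ with $\operatorname{Tr}P_i\le m/8$. Lemma 9(b), applied to $P_i$, gives $W\subset\mathbb R^m$ with $\dim W\le m/4$.

By Lemma 9(a), there is a probability vector $\lambda$, supported in a set $J$ of size $m/2$, such that $\xi:=\mathbf 1-m\lambda$ is orthogonal to $W$. Note that $\|\xi\|_2^2=m^2\|\lambda\|_2^2-m\le m^2$. Let $v=(i,J)$.

Write $U\in M$ as $u+E$, where $u$ is supported on the free cells and $E$ on the forbidden ones. Viewing $u$ also as a vector in $\mathbb R^m$,
$$\|E\|_F^2\ge\operatorname{dist}_2(u,M)^2=u^\top(I-P_i)u\ge\tfrac12\operatorname{dist}_2(u,W)^2.$$
Since $u$ vanishes on $J$, we get $|\mathbf 1^\top u|=|\xi^\top u|\le\sqrt2\,m\|E\|_F$. Finally, $|\sum_cE_c|\le\sqrt{km}\,\|E\|_F\le m\|E\|_F$. ∎

We next use the curvature to make forbidden cells expensive. For $H\ge1$, a *mask of contrast $H$ and rank $r_0$* consists of

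- a finite set $\mathcal P$, and a map $p\mapsto c(p)$ from $\mathcal P$ to the cells;
- vectors $s_v\in\mathbb R^{\mathcal P}$, one for each $v$, whose span has dimension at most $r_0$;
- a number $\omega>0$,

such that
$$\sum_{p:\,c(p)=c}w(s_v(p))\quad\begin{cases}\le\omega,&c\notin Z_v,\\ \ge H\omega,&c\in Z_v.\end{cases} \tag{4}$$

**Lemma 14.** *If $\kappa=\infty$, then for every $H\ge1$ there is a mask of contrast $H$ and rank $k+m$.*

*Proof.* *Case 1: there are $s,h\in\mathbb R$ with $\min\{w(s+h),w(s+2h)\}\ge Hw(s)$.* Let $\mathcal P$ be the set of cells, let $c(p)=p$, and put
$$s_{(i,J)}(i',j):=s+h\big(\mathbb 1\{i'\ne i\}+\mathbb 1\{j\in J\}\big).$$
Each $s_v$ is a function of $i'$ plus a function of $j$, so the rank is at most $k+m$. Condition (4) holds with $\omega=w(s)$.

*Case 2: there are no such $s,h$.* By induction, every arithmetic progression $a_0,a_1,\dots$ then satisfies
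$$w(a_n)\ge H^{-n}\min\{w(a_0),w(a_1)\}.$$
Identify the task indices with the integers $1,\dots,V$, and let $q:=(V^2)!$. Since $\kappa=\infty$, there are $s,s'$ with $w(s)>VH^{q+1}w(s')$. Put $h:=(s'-s)/q$.

For $l\in[V^2]$, the progression that starts at $s$ with step $lh$ reaches $s'$ in at most $q$ steps. Hence $\min\{w(s),w(s+lh)\}\le H^qw(s')<w(s)/(VH)$, and so
$$w(s+lh)\le\frac{w(s)}{VH}\qquad\text{for all }l\in[V^2]. \tag{5}$$
Let $\mathcal P:=\{(c,v'):c\in Z_{v'}\}$, map $(c,v')$ to $c$, and put
$$s_v(c,v'):=s+h(v-v')^2.$$
These vectors span at most three dimensions. If $c\in Z_v$, the sum in (4) contains the term $w(s)$. If $c\notin Z_v$, it has at most $V$ terms, each bounded by (5). Thus (4) holds with $\omega=w(s)/H$. ∎

*The instance.* Fix $n\ge1$, and take a mask of contrast $H:=9m^22^n$ and rank $r_0$. Parameter vectors are pairs $g=(b,U)\in\mathbb R^{\mathcal P}\times\mathbb R^{k\times m}$. Define feature vectors by
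$$g^\top x_{p,\pm}:=b(p)\pm U_{c(p)},\qquad g^\top x_0:=\sum_cU_c.$$
Give each $x_{p,\pm}$ weight $1$, and give $x_0$ weight $2^n\omega/w(0)$. The distribution $P_{\boldsymbol x}$ is proportional to these weights. We omit the normalizing constant, which scales all regrets equally.

Choose $\nu>0$ so that $w(t)/w(s)\in[1/2,2]$ whenever $|t-s|\le\nu$ and $s$ is either $0$ or one of the values $s_v(p)$. For such $s$,
$$\tfrac14w(s)(t-t')^2\le D(t,t')\le w(s)(t-t')^2\qquad\text{for }t,t'\in[s-\nu,s+\nu]. \tag{6}$$
For each $v$, fix a free cell $c_v$. The tasks are $f_v:=(s_v,\nu e_{c_v})$.

*The mixed strategy.* Draw $n$ columns independently and uniformly. Let $\boldsymbol L$ consist of the pairs $(b,U)$ in which $b\in\operatorname{span}\{s_v\}$ and $U$ is supported on these columns. Its dimension is at most $r_0+nk$.

Fix $v$. With probability $1-2^{-n}$, one of the columns contains a free cell $c$. By (4) and (6), the predictor $(s_v,\nu e_c)$ then costs at most $4\omega\nu^2$. Otherwise, the predictor $(s_v,0)$ costs at most $(2+2^n)\omega\nu^2$. Hence
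$$\mathsf{mix}_{r_0+nk}\le5\omega\nu^2. \tag{7}$$

*Pure strategies.* Let $\dim M\le km/8$. Take $v$ from Lemma 13, applied to the projection of $M$ onto the $U$-component. Let $g=(b,U)\in M$.

If $\sum_cU_c\le\nu/2$, then by (6) the cost at $x_0$ is at least $2^n\omega\nu^2/16$.

Otherwise, Lemma 13 gives $\sum_{c\in Z_v}U_c^2\ge\nu^2/(36m^2)$, and therefore also
$$\sum_{c\in Z_v}\min\{U_c^2,\nu^2\}\ge\frac{\nu^2}{36m^2}.$$
If $c(p)=c\in Z_v$, the task takes the value $s_v(p)$ at both $x_{p,+}$ and $x_{p,-}$. At least one of the predictions $b(p)\pm U_c$ is at distance $|U_c|$ or more from this value. By (6), it costs at least $\frac14w(s_v(p))\min\{U_c^2,\nu^2\}$. Summing and using (4), the total cost is at least $H\omega\nu^2/(144m^2)=2^n\omega\nu^2/16$. Thus
$$\mathsf{pure}_{km/8}\ge2^n\omega\nu^2/16. \tag{8}$$

*Choice of parameters.* Given $C$, choose $n$ with $2^n\ge160C$. For large $r$, take
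$$k=m=8\Big\lfloor\frac r{8(n+2)}\Big\rfloor.$$
Then $r_0+nk\le r$, so (7) and (8) give $\mathsf{pure}_{m^2/8}\ge2C\,\mathsf{mix}_r$, with a positive left side. Hence $N(r,C,\delta)>m^2/8$ whenever $\delta\cdot\mathsf{rad}<\frac12\mathsf{pure}_{m^2/8}$. This is the claimed bound.

For $w(t)=1+t^2$, Case 1 of Lemma 14 applies with $s=0$, $h=\sqrt H$ and $\omega=1$. Since $|(\log w)'|\le1$, we may take $\nu=1/2$. All task values are at most $3\sqrt H$ in absolute value, and $D(s,0)\le s^2(1+s^2)$. The predictor $0$ therefore shows that $\mathsf{rad}=O(m^2H^2)=O_C(r^6)$. Thus $\delta=r^{-7}$ suffices for large $r$. ∎

It remains to justify Comment 2 of Section 4. For $w(t)=(1+t^2)^{-1/4}$, condition (5) holds with $s=0$ and $h$ large, so there are masks of rank $3$. With $k=1$, inequalities (7) and (8) give $\mathsf{pure}_{m/8}>C\,\mathsf{mix}_{n+3}$ for arbitrarily large $m$.

### F.4 Proof of Theorem 4(iii)

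*Finding a hinge.* We claim that for every $\theta\in(0,1)$, some interval $I$ has an end piece of length $\theta|I|$ and measure at least $(1-\theta)\mu(I)$. Suppose this fails for some $\theta$. Then lengthening any interval at either end by the factor $1/(1-\theta)$ multiplies its measure by at most $1/\theta$. A number of such extensions that depends only on $\theta$ covers the doubled interval. So $\mu$ would be doubling, a contradiction.

Let $s_0$ be the heavy endpoint of such an interval $I$, and let $s_0+\ell$ be the other endpoint. Define
$$\tilde D(u,v):=\frac{D(s_0+\ell u,\ s_0+\ell v)}{|\ell|\,\mu(I)}=\int_{[u,v]}|v-t|\,d\tilde\mu(t).$$
The rescaled measure $\tilde\mu$ satisfies $\tilde\mu([0,1])=1$ and $\tilde\mu([0,\theta])\ge1-\theta$. It follows that:

- (a) $\tilde D(u,v)\le2\theta$ for $u\in[\theta,1]$ and $v\in[0,1]$. Indeed, $[\theta,1]$ has measure at most $\theta$, and the integrand is at most $\theta$ on the rest of the range of integration.
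- (b) $\tilde D(0,v)\le v$ for $v\in[0,1]$.
- (c) $\tilde D(0,v)\ge(1-\theta)(v-\theta)$ for all $v\in\mathbb R$.

*The instance.* Fix integers $N+1<k<d$, and let $\theta<1/(2d)$. Let $\boldsymbol x$ equal $e_i$ with probability $p/d$ for each $i$, and $\mathbf 1/d$ with probability $1-p$. Write parameter vectors as $s_0\mathbf 1+\ell h$. A subspace that contains $\mathbf 1$ contains $s_0\mathbf 1+\ell h$ exactly when it contains $h$.

In these coordinates, up to a common positive factor,
$$\Delta(h',h)=\frac1d\sum_i\tilde D(h'_i,h_i)+\frac{1-p}p\,\tilde D(\bar h',\bar h).$$
Choose $p>0$ so small that $\frac{1-p}p\tilde D(1/d,\,1/d-\theta)\ge1$. The tasks are
$$h^J:=\frac{\mathbf 1_{[d]\setminus J}}{d-k},\qquad|J|=k.$$
Each of them has average $1/d$.

*The mixed strategy.* By (a) and (b), the predictor $h=\mathbf 1/d$ costs at most $k/d^2+2\theta$ on every task. If $j\notin J$, the predictor $h=e_j$ costs at most $2\theta$ on $h^J$. With $\boldsymbol L=\operatorname{span}\{\mathbf 1,e_{\boldsymbol j}\}$ and $\boldsymbol j$ uniform, we obtain
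$$\mathsf{rad}\le\frac k{d^2}+2\theta,\qquad\mathsf{mix}_2\le\frac kd\cdot\frac k{d^2}+2\theta.$$

*Pure strategies.* Let $\dim M\le N$, and enlarge $M$ to $M':=M+\mathbb R\mathbf 1$. Put $\gamma:=(k-N-1)/d$. Let $\lambda$ be a vertex of the nonempty polytope
$$\{\lambda\in[0,1]^d:\ \lambda-\gamma\mathbf 1\perp M'\}.$$
At most $N+1$ coordinates of $\lambda$ lie in $(0,1)$, and $\sum_i\lambda_i=k-N-1$. So $\lambda$ is supported in a set $J$ of size $k$.

Let $h\in M'$. If $\bar h\le1/d-\theta$, then $\Delta(h^J,h)\ge1$. Otherwise, (c) gives
$$\Delta(h^J,h)\ge\frac1d\sum_i\lambda_i\tilde D(0,h_i)\ge(1-\theta)\gamma(\bar h-\theta)\ge(1-\theta)\gamma\Big(\frac1d-2\theta\Big).$$

Now let $\theta\to0$ with $k$ and $d$ fixed. In units of $k/d^2$,
$$1-\frac{N+1}k-o(1)\le\mathsf{pure}_N\le\mathsf{rad}\le1+o(1),\qquad\mathsf{mix}_2\le\frac kd+o(1).$$
The claim follows by choosing $k/(N+1)$ and $d/k$ large, and then $\theta$ small. ∎

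## G The normed setting: proofs

### G.1 Proof of Theorem 8(i)

We may assume that $\mathcal F$ is closed. By scaling, it suffices to consider a random subspace $\boldsymbol L$ of dimension at most $r$ with $\mathbb E\operatorname{dist}(f,\boldsymbol L)\le1$ for all $f\in\mathcal F$. For a subspace $M$, write
$$\|f\|_M:=\operatorname{dist}(f,M),\qquad\mathsf{err}(M):=\max_{f\in\mathcal F}\|f\|_M.$$
We construct $M$ with $\dim M\le30r^2$ and $\mathsf{err}(M)\le10$.

*Step 1: $r$ dimensions give error at most $4^r$.* Let $M_0:=\{0\}$. For $i=1,\dots,r+1$, choose $f_i\in\mathcal F$ attaining $\sigma_i:=\mathsf{err}(M_{i-1})$, and set $M_i:=M_{i-1}+\mathbb Rf_i$. The $\sigma_i$ are nonincreasing, and we may assume that $\sigma_{r+1}>0$.

By the Hahn–Banach theorem, there are linear functionals $\phi_i$ with $\phi_i(f_i)=\sigma_i$ and $|\phi_i(\cdot)|\le\|\cdot\|_{M_{i-1}}$. In particular, $\phi_i(f_l)=0$ for $l<i$, and $|\phi_i(f_l)|\le\sigma_i$ for $l>i$. Applying $\phi_i$ to $h=\sum_la_lf_l$ gives
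$$|a_i|\le\frac{\|h\|}{\sigma_{r+1}}+\sum_{l>i}|a_l|.$$
By backward induction, $\max_i|a_i|\le2^r\|h\|/\sigma_{r+1}$.

Some realization of $\boldsymbol L$ contains vectors $g_1,\dots,g_{r+1}$ with $\sum_i\|f_i-g_i\|\le r+1$. These vectors are linearly dependent, so $\sum_ia_ig_i=0$ for some $a$ with $\max_i|a_i|=1$. For this $a$, we have $\|h\|\le r+1$. Therefore
$$\mathsf{err}(M_r)=\sigma_{r+1}\le(r+1)2^r\le4^r.$$

*Step 2: reducing the error from $\rho$ to $\rho^{3/4}$.* Suppose that $\mathsf{err}(M)\le\rho$, where $\rho\ge2^{12}$. We show that adding
$$m:=\lceil24r/\log_2\rho\rceil+4$$
suitable realizations of $\boldsymbol L$ to $M$ makes the error at most $\rho^{3/4}$.

The function $\varphi(h):=\mathbb E\|h\|_{M+\boldsymbol L}$ is a seminorm, and $\varphi\le1$ on $\mathcal F$. Let $k$ be the integer with $\sqrt\rho/4<2^k\le\sqrt\rho/2$. For $0\le i\le k$, define
$$A_i:=\{h:\ \varphi(h)\le2^i,\ \|h\|_M\le\rho2^{-i}\}.$$
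Then $\mathcal F\subset A_0$. For $i<k$, put $t_i:=\rho2^{-i-1}$, and note that $t_i\ge8\cdot2^i$.

Consider a finite subset of $A_i$ whose pairwise $\|\cdot\|_M$-distances exceed $t_i$. These distances are at most $4t_i$. For some realization $L$, at least half of the points are within $\|\cdot\|_M$-distance $2^{i+1}\le t_i/4$ of $L$. Their nearest points in $L$ have pairwise distances in $(t_i/2,\,9t_i/2]$. By Lemma 12 with $K=1$, the subset has at most $2\cdot18^r\le2^{6r}$ points.

Let $\mathcal N_i$ be a maximal such subset. Then $A_i\subset\mathcal N_i+A_{i+1}$, and so
$$\mathcal F\subset\mathcal N_0+\dots+\mathcal N_{k-1}+A_k.$$
Let $M'$ be the sum of $M$ and $m$ independent copies of $\boldsymbol L$. For $h\in\mathcal N_i$, Markov's inequality gives
$$\mathbb P\big[\|h\|_{M'}>\rho^{1/4}2^i\big]\le\rho^{-m/4}.$$
Since $k2^{6r}\rho^{-m/4}\le k/\rho<1$, some realization avoids all these events. It satisfies
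$$\mathsf{err}(M')\le\rho^{1/4}2^k+\rho2^{-k}\le\tfrac12\rho^{3/4}+4\sqrt\rho\le\rho^{3/4}.$$

*Step 3: counting dimensions.* Start from $\rho=4^r$, and repeat Step 2 as long as $\rho\ge2^{12}$. Each round multiplies $\log_2\rho$ by $3/4$, and so lowers it by at least $3$. There are thus at most $2r/3$ rounds. The total number of realizations used is at most
$$\frac{24r}{12}\sum_{j\ge0}\Big(\frac34\Big)^j+5\cdot\frac{2r}3\le12r.$$

We now have a subspace $M$ with $\mathsf{err}(M)\le2^{12}$. Apply Proposition 6 to the seminorm $\|\cdot\|_M$, with $K=\tau=1$ and $\delta=2^{-12}$. Another $15r+2\le17r$ realizations bring the error down to $10$. The total dimension is at most $r+29r^2\le30r^2$. ∎

### G.2 Proof of Theorem 8(ii)

*The instance.* Let
$$\beta:=1/400,\qquad\eta:=\beta\epsilon/16,\qquad\gamma:=\eta\epsilon/4.$$
For $\alpha\in\mathbb R^m$, let $G_\alpha:=\{j:|\alpha_j|\ge\beta/2\}$. Define
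$$\mathcal A:=\{\alpha\in(\gamma\mathbb Z\cap[-2,2])^m:\ |G_\alpha|\ge m/4\},$$
so that $|\mathcal A|\le(5/\gamma)^m$.

Let $k:=am$, for a sufficiently large integer $a=a(\epsilon)$. We need $m$-dimensional subspaces $V_\alpha\subset\mathbb R^k$, for $\alpha\in\mathcal A$, whose orthogonal projections satisfy
$$\|\Pi_\alpha\Pi_{\alpha'}\|_{\rm op}\le\eta\qquad\text{for }\alpha\ne\alpha'. \tag{9}$$

Independent uniformly random subspaces will do, by three standard facts. The unit sphere of $\mathbb R^m$ has a $1/4$-net of size at most $9^m$. The norm of a bilinear form is at most twice its maximum absolute value over two such nets. Two independent uniform unit vectors in $\mathbb R^k$ have inner product exceeding $\eta/2$ in absolute value with probability at most $2e^{-k\eta^2/8}$. So (9) fails with probability at most $2(45/\gamma)^{2m}e^{-k\eta^2/8}$, which is below $1$ for large $a$.

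On $\mathbb R^{k\times m}$, define the norm
$$\|U\|:=\max\Big\{\max_{\alpha\in\mathcal A}\|\Pi_\alpha U\alpha\|_2,\ \ \eta\sum_{j=1}^m\|Ue_j\|_2\Big\}.$$
The tasks are the matrices
$$f_{\alpha,y,j}:=\frac{y\,e_j^\top}{\alpha_j},\qquad\alpha\in\mathcal A,\quad y\in V_\alpha,\quad\|y\|_2=1,\quad j\in G_\alpha.$$
Such a task $f$ has $\Pi_\alpha f\alpha=y$. By (9), every other term in the definition of $\|f\|$ is at most $4\eta/\beta=\epsilon/4$. So all tasks have norm $1$, and two tasks with the same $(\alpha,y)$ are at distance at most $\epsilon/2$.

*The mixed strategy.* Choose $n=n(\epsilon)$ with $(3/4)^n\le\epsilon/2$. Let $\boldsymbol L$ consist of the matrices supported on $n$ independent uniform columns. If one of these columns is in $G_\alpha$, then $\boldsymbol L$ is within $\epsilon/2$ of $f_{\alpha,y,j}$. Otherwise it is within $1$. Hence $\mathsf{mix}_{nam}\le\epsilon$.

*Pure strategies.* Let $M$ have dimension $N$, where $1\le N\le\beta^2\gamma^2m^2/32$. We will find $\alpha\in\mathcal A$, a unit vector $y\in V_\alpha$, and a matrix $E$ such that
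$$y\alpha^\top-E\perp M,\qquad\max_j\|Ee_j\|_2\le2\gamma. \tag{10}$$

This suffices for the lower bound. Indeed, every matrix $Z$ then satisfies $|\langle y\alpha^\top,Z\rangle|\le\|Z\|$ and $|\langle E,Z\rangle|\le\frac\epsilon2\|Z\|$. So for $f=f_{\alpha,y,j}$ and any $U\in M$,
$$1-\frac\epsilon2\le\langle y\alpha^\top-E,\ f-U\rangle\le\Big(1+\frac\epsilon2\Big)\|f-U\|.$$
Thus $\operatorname{dist}(f,M)\ge1-\epsilon$.

*A change of density.* For a positive vector $\tau\in\mathbb R^m$, let $T:=\operatorname{diag}(\tau)$. Let $P=P(\tau)$ be the orthogonal projection of $\mathbb R^{k\times m}$ onto $\{UT^{-1/2}:U\in M\}$. Write $P_{jl}\in\mathbb R^{k\times k}$ for its block that maps column $l$ to column $j$.

The map $\tau\mapsto(\operatorname{Tr}P_{jj}(\tau)+N/m)_{j\in[m]}$ is continuous, and it sends the compact convex set
$$\Big\{\tau:\ \tau_j\ge N/m\text{ for all }j,\ \ \sum_j\tau_j=2N\Big\}$$
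into itself. By Brouwer's theorem it has a fixed point $\tau$, which we use from now on. Since $P$ is an orthogonal projection,
$$\sum_l\|P_{jl}\|_F^2=\operatorname{Tr}P_{jj}\le\tau_j. \tag{11}$$
Also, the set $S:=\{l:\tau_l\le4N/m\}$ has at least $m/2$ elements.

Define $\mathcal E(\Phi):=P(\Phi T^{1/2})\,T^{-1/2}$. For $U\in M$,
$$\langle\mathcal E(\Phi),U\rangle=\langle P(\Phi T^{1/2}),UT^{-1/2}\rangle=\langle\Phi,U\rangle.$$
So $\Phi-\mathcal E(\Phi)\perp M$ for every $\Phi$. The $j$th column of $\mathcal E(yz^\top)$ is $B_j(z)y$, where
$$B_j(z):=\sum_lz_l\sqrt{\tau_l/\tau_j}\;P_{jl}.$$

*Choosing $\alpha$.* By (11), the quadratic form $z\mapsto\|B_j(z)\|_F^2$ on $\mathbb R^S$ has trace
$$\sum_{l\in S}\frac{\tau_l}{\tau_j}\|P_{jl}\|_F^2\le\frac{4N}m.$$
Apply Lemma 11 to these $m$ forms together with the forms $z_l^2$ for $l\in S$. There are $m+|S|\le3|S|$ forms in total. We obtain $z$, supported on $S$, such that

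- $\|z\|_\infty\le\sqrt2$;
- $|z_l|\ge\beta$ for at least $m/4$ indices $l$;
- $\|B_j(z)\|_F^2\le8N/m$ for all $j$.

Rounding $z$ to the grid $\gamma\mathbb Z^m$ gives $\alpha\in\mathcal A$ with $\|\alpha-z\|_\infty\le\gamma$.

*Choosing $y$.* Apply Lemma 11 on $V_\alpha$, in an orthonormal basis, to the $m$ forms $g\mapsto\|B_j(z)g\|_2^2$. Each has trace at most $8N/m$. We obtain $g\in V_\alpha$ with $\|g\|_2^2\ge\beta^2m/2$ and $\|B_j(z)g\|_2^2\le16N/m$ for all $j$. The unit vector $y:=g/\|g\|_2$ therefore satisfies
$$\|B_j(z)y\|_2^2\le\frac{32N}{\beta^2m^2}\le\gamma^2\qquad\text{for all }j.$$

Now $E:=\mathcal E(yz^\top)+y(\alpha-z)^\top$ satisfies (10). Taking $m=\lfloor r/(na)\rfloor$ completes the proof. ∎
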